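# Trained on Mixtures, Calibrated on Tasks: Semantic Calibration Beyond the Training Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Base language models are often calibrated about the meaning of their answers. Nakkiran et al. (2025) explain this with an equivalence: a model is semantically calibrated on a distribution exactly when simple reweightings of its answers cannot lower its loss on that same distribution. Since models are trained on a mixture but evaluated on individual tasks, this explanation must assume optimality on each task separately. We remove that assumption by letting the reweighting adapt to earlier questions in the context.

Our main theorem is an exact formula for the largest improvement in pretraining loss that such reweightings achieve. It equals the supremum, over all decompositions of the data into tasks, of the per-task calibration error minus the mutual information between task and document. Consequently, a model is locally optimal on the pretraining distribution $\mathcal D$ if and only if its total calibration error on every distribution $Q$ is at most $\mathrm{KL}(Q\Vert\mathcal D)$. The original theorem is the case of one question per document.

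If the loss can be improved by at most $\gamma$, then every task of mass $\alpha$ has calibration error $O\big(\sqrt{(\log(e/\alpha)+\gamma/\alpha)/n}\big)$ on average over $n$ shot counts, and this rate is optimal. The task need not be recognizable, and the model may be far from Bayes-optimal. For smooth calibration, a three-parameter family of reweightings suffices. This gives an end-to-end guarantee for loss minimizers of all but boundedly many sizes, given approximate self-knowledge on the evaluated task alone.

## 1 Introduction

Suppose a language model gives the same answer, up to phrasing, in 70% of its samples. We would like that answer to be correct 70% of the time. Usually we want this on one particular task, such as trivia or arithmetic, that makes up a small part of the training data. Why should a loss averaged over all of the data enforce calibration on that part?

For classifiers, calibration is closely tied to *local loss optimality*, meaning that simple post-processing cannot improve the predictor (Błasiok et al., 2023). Nakkiran et al. (2025) carried this connection over to long-form answers. They group answers into semantic classes with a collapsing function $B$, and define a family $\mathcal W_B$ of perturbations that reweight the most likely class. Their Theorem 7 says that a model is $B$-confidence-calibrated on a distribution if and only if no perturbation in $\mathcal W_B$ lowers its loss there. Their Theorem 10 implements these perturbations token by token from the model's intermediate confidences.

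The equivalence concerns a single distribution. To apply it to benchmarks, Nakkiran et al. assume local optimality on each benchmark separately (their footnote 4). That assumption can fail even for the Bayes-optimal model, as we show in Section 5. Earlier work offers two ways around it, each with a restriction.

- *Multicalibration* covers subpopulations that a small circuit can recognize (Hébert-Johnson et al., 2018; Błasiok et al., 2024). Nakkiran et al. outline this route in their Appendix B.2, for disjoint and easily identified datasets.
- *Bayesian analyses of in-context learning* cover latent tasks, but need the model to be close to Bayes-optimal (Xie et al., 2022; Jeon et al., 2024).

**Summary of Contributions.** We show that neither restriction is needed when documents contain several questions.

1. We extend the calibration–optimality equivalence from the training distribution to all evaluation distributions at once, and make it an exact identity (Theorem 6).
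2. We bound the calibration error on every task using only the pretraining loss gap (Corollary 8). The bound is optimal up to a constant in all parameters (Theorem 13).
3. We show that three-parameter perturbations already force smooth calibration on most individual documents (Theorem 10). This gives a guarantee for loss minimizers that needs only approximate intermediate confidences, and only on the task of interest (Theorem 11).

**Organization.** Section 2 defines calibration on tasks. Section 3 describes the mechanism and states the main results. Section 4 draws out their predictions, and Section 5 gives lower bounds. Related work is in Appendix A and proofs are in Appendix C.

## 2 Semantic Calibration on Tasks

A document is a sequence of questions and answers. At each question, the model's semantic confidence is the probability of its most likely answer class, given everything earlier in the document. We ask whether these confidences are calibrated when documents come from a task other than the full training mixture.

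### 2.1 Notation and Setup

**Documents and model.** Let $\mathcal V$ be a finite vocabulary. A document is $\omega=(x_1,y_1,\dots,x_n,y_n)$, with questions padded to lie in $\mathcal V^M$ and answers in $\mathcal V^N$. The pretraining distribution $\mathcal D$ on documents is arbitrary; no independence is assumed. The prompt at position $t$ is $c_t=(x_1,y_1,\dots,y_{t-1},x_t)$, which contains $t-1$ shots.

A model $p$ assigns to each prompt $c$ a distribution $p_c$ on $\mathcal V^N$. We assume full support, as for any softmax model. The loss is
$$L(p)=\mathbb E_{\omega\sim\mathcal D}\sum_{t=1}^n-\log p_{c_t}(y_t).$$
Our perturbations act only on answers, so also scoring the question tokens would not change any loss improvement below.

**Collapsing function.** For each prompt, $B_c:\mathcal V^N\to[K]$ maps answers to classes. Let $\pi_c$ be the law of $B_c(z)$ for $z\sim p_c$. Let $k^\star(c)$ be its most likely class, with ties broken by a fixed rule. The *confidence* and *correctness* at position $t$ are
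$$v_t=\pi_{c_t}[k^\star(c_t)],\qquad f_t=\mathbb 1\{B_{c_t}(y_t)=k^\star(c_t)\}.$$

**Definition 1 (Task).** A distribution $Q$ on documents is a *task of mass* $\alpha\in(0,1]$ if $\mathcal D=\alpha Q+(1-\alpha)Q'$ for some distribution $Q'$.

Tasks may overlap. Conditioning $\mathcal D$ on any event of probability at least $\alpha$ gives a task of mass $\alpha$, even if the event is hard to compute or depends on the answers.

### 2.2 Confidence Calibration

Write $\mathrm{kl}(\mu\Vert v)$ for the KL divergence between Bernoulli distributions, and set $\mathrm{kl}_+(\mu\Vert v)=\mathrm{kl}(\mu\Vert v)$ if $\mu>v$ and $0$ otherwise. Logarithms are natural.

**Definition 2 (Calibration error).** For a distribution $Q$ on documents, let $\mu_t(v)=\mathbb E_Q[f_t\mid v_t=v]$ and
$$\mathrm{ECE}_t(Q)=\mathbb E_Q|\mu_t(v_t)-v_t|,\qquad \mathrm{Cal}(Q)=\sum_{t=1}^n\mathbb E_Q\,\mathrm{kl}\big(\mu_t(v_t)\Vert v_t\big).$$

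Thus $\mathrm{Cal}(Q)=0$ means perfect $B$-confidence-calibration at every shot count. By the Pinsker and Jensen inequalities,
$$\mathrm{Cal}(Q)\ge 2\sum_{t=1}^n\mathrm{ECE}_t(Q)^2.\tag{1}$$
For a single document we use the smooth calibration error of Kakade and Foster (2008).

**Definition 3 (Smooth calibration error).** With the supremum taken over 1-Lipschitz functions $\tau:[0,1]\to[-1,1]$,
$$\mathrm{smCE}(\omega)=\sup_\tau\frac1n\sum_{t=1}^n\tau(v_t)(f_t-v_t).$$

## 3 Theoretical Mechanism

Suppose the model is overconfident by $\varepsilon$ on a task of mass $\alpha$. A fixed correction might help on this task and hurt elsewhere. The model can instead keep both its original and its corrected confidence, put prior weight $\alpha$ on the correction, and update that weight as it sees which of its predictions were right.

On a document from another task, this hedge costs at most about $\alpha$ in total. On a document from our task, it gains about $n\varepsilon^2-\log(1/\alpha)$ in expectation. So miscalibration that persists on any task yields an improvement in the overall loss.

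### 3.1 Overview

The argument has three steps. First, we compute exactly how much such hedges can gain (Section 3.2). Second, we reduce to a three-parameter family that runs token by token (Section 3.3). Third, since this family adds few gates to a model, loss minimizers of most sizes must be nearly optimal against it.

### 3.2 Calibration on every task and local loss optimality

We begin with the perturbations of Nakkiran et al., applied separately at each position.

**Definition 4 (Tilted model).** A *schedule* is a tuple $\tau=(\tau_1,\dots,\tau_n)$ of functions $[0,1]\to\mathbb R$. The tilted model $p^\tau$ is
$$p^\tau_{c_t}(z)\propto p_{c_t}(z)\exp\big(\tau_t(v_t)\,\mathbb 1\{B_{c_t}(z)=k^\star(c_t)\}\big).$$

**Definition 5 (In-context perturbations).** The *mixture* of models $q^1,\dots,q^m$ with prior $a$ is the model
$$\tilde p_{c_t}=\sum_j a_{j,t}\,q^j_{c_t},\qquad a_{j,t}=\frac{a_j\prod_{t'<t}q^j_{c_{t'}}(y_{t'})}{\sum_{i}a_i\prod_{t'<t}q^i_{c_{t'}}(y_{t'})}.$$
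Let $\mathcal W_B^{\rm ctx}$ be the set of finite mixtures of tilted models. Let $p^{\tau,a}$ be the mixture of $p$ and $p^\tau$ with prior $(1-a,a)$. Define
$$\mathrm{Gap}=\sup_{\tilde p\in\mathcal W_B^{\rm ctx}}\big[L(p)-L(\tilde p)\big],\qquad \mathrm{Gap}_2=\sup_{\tau,a}\big[L(p)-L(p^{\tau,a})\big],$$
$$\mathrm{Slope}=\sup_\tau\Big[-\tfrac{d}{da}L(p^{\tau,a})\big|_{a=0}\Big].$$

At each prompt, a member of $\mathcal W_B^{\rm ctx}$ is still a tilt of the top class (Lemma 16). It therefore uses the same intermediate confidences as a member of $\mathcal W_B$. The only new ingredient is memory, which for $p^{\tau,a}$ is a single posterior weight.

A *task variable* is any finite random variable $\Theta$ jointly distributed with $\omega\sim\mathcal D$. Write $\mathcal D_\Theta$ for the conditional law of $\omega$ given $\Theta$, and $I$ for mutual information.

**Theorem 6 (Equivalence of Task Calibration and Local Loss Optimality).** For every model $p$, collapsing function $B$ and distribution $\mathcal D$,
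$$\mathrm{Gap}=\sup_\Theta\Big\{\mathbb E\big[\mathrm{Cal}(\mathcal D_\Theta)\big]-I(\Theta;\omega)\Big\},\tag{2}$$
$$\log(1+\mathrm{Slope})=\sup_Q\Big\{\mathrm{Cal}(Q)-\mathrm{KL}(Q\Vert\mathcal D)\Big\}.\tag{3}$$
In particular, the following are equivalent:

1. $\mathrm{Cal}(Q)\le\mathrm{KL}(Q\Vert\mathcal D)$ for every distribution $Q$.
2. The model is $\mathcal W_B^{\rm ctx}$-locally-loss-optimal on $\mathcal D$, that is, $\mathrm{Gap}=0$.
3. $\mathrm{Gap}_2=0$.

**Remark 7 (One question per document).** When $n=1$, every mixture is itself a tilted model, and $\mathrm{Gap}=\mathrm{Gap}_2=\mathrm{Cal}(\mathcal D)$. Hence local optimality is equivalent to perfect calibration, which is Theorem 7 of Nakkiran et al. They restrict $\tau$ to $[-1,1]$. This does not affect exact optimality: the loss is convex in $\tau$, so an improving tilt can be scaled down and still improve.

The new content appears for $n>1$. The quantity $\mathrm{Cal}(Q)$ is a sum of $n$ terms, while $\mathrm{KL}(Q\Vert\mathcal D)\le\log(1/\alpha)$ for a task of mass $\alpha$, however large $n$ is. The next result allows approximate optimality.

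**Corollary 8 (Every task is calibrated in context).** Suppose $\mathrm{Gap}_2\le\gamma$. Then every task $Q$ of mass $\alpha$ satisfies
$$\mathrm{kl}_+\big(\alpha\,\Vert\,e^{-\mathrm{Cal}(Q)}\big)\le\gamma\qquad\text{and}\qquad \mathrm{Cal}(Q)\le R:=\log\frac e\alpha+\frac\gamma\alpha.$$
Consequently,
$$\frac1n\sum_{t=1}^n\mathrm{ECE}_t(Q)\le\sqrt{\frac R{2n}},$$
and at most $R/(2\varepsilon^2)$ positions $t$ have $\mathrm{ECE}_t(Q)\ge\varepsilon$.

The bound does not depend on the answer length, the number of classes, the number of tasks, or the distance from $p$ to the Bayes-optimal model.

### 3.3 Which perturbations suffice, and are they easy to implement?

The schedules above can be complicated, and a tilt requires the exact intermediate confidences
$$g(c,z_{\le i})=\Pr_{z\sim p_c}\big[B_c(z)=k^\star(c)\mid z_{\le i}\big].$$
For smooth calibration we can relax both requirements.

**Definition 9 (Probe).** A *probe* is any function $h(c,z_{\le i})\in[0,1]$, defined for $0\le i\le N$. Its one-step average is
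$$\bar h(c,z_{<i})=\sum_{\xi\in\mathcal V}p_c(\xi\mid z_{<i})\,h(c,z_{<i}\xi).$$
Along a document, write $h_{t,i}=h(c_t,y_{t,\le i})$ and $\bar h_{t,i}=\bar h(c_t,y_{t,<i})$. The probe's error is
$$\mathrm{err}_t=|h_{t,0}-v_t|+\sum_{i=1}^N|\bar h_{t,i}-h_{t,i-1}|+|h_{t,N}-f_t|,\qquad \mathrm{err}(\omega)=\frac1n\sum_t\mathrm{err}_t.$$

The exact probe $h=g$ has error zero. If $h$ is within $\delta$ of $g$ on the prefixes of $y_t$ and their one-token extensions, then $\mathrm{err}_t\le(2N+2)\delta$.

For $\lambda\in[-1,1]$ and a threshold $u\in[0,1]$, put $b_c=(e^\lambda-1)\,\mathbb 1\{h(c,\emptyset)\ge u\}$ and define
$$q^{\lambda,u}_c(\xi\mid z_{<i})=p_c(\xi\mid z_{<i})\,\frac{1+b_c\,h(c,z_{<i}\xi)}{1+b_c\,\bar h(c,z_{<i})}.\tag{4}$$
For $h=g$, this is the token-level formula of Nakkiran et al. for the tilt $\tau_t(v)=\lambda\mathbb 1\{v\ge u\}$.

Let $p^{a,u,\eta}$ be the mixture of $p$, $q^{\eta,u}$ and $q^{-\eta,u}$ with prior $(1-a,\frac a2,\frac a2)$, and set
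$$\gamma_h=\sup_{a,u,\eta\in[0,1]}\big[L(p)-L(p^{a,u,\eta})\big].$$
For the exact probe, $\gamma_g\le\mathrm{Gap}$.

**Theorem 10 (Three parameters suffice).** For every model, collapsing function and probe, every task $Q$ of mass $\alpha$ satisfies
$$\mathbb E_Q\,\mathrm{smCE}(\omega)\le 5\,\mathbb E_Q\,\mathrm{err}(\omega)+\sqrt{\frac{3\big(\log(2e/\alpha)+\gamma_h/\alpha\big)}{n}}.\tag{5}$$
Moreover, for every $\varepsilon>0$,
$$\Pr_{\mathcal D}\big[\mathrm{smCE}(\omega)\ge5\,\mathrm{err}(\omega)+\varepsilon\big]\le 6e^{-n\varepsilon^2/6}+\frac{6\gamma_h}{n\varepsilon^2}.\tag{6}$$

In (5) the probe's error is measured only on $Q$. The probe may be arbitrarily wrong on the rest of the data.

We now derive local optimality from loss minimization, for a concrete model class. A *recurrent circuit* has real registers and binary gates for $+,-,\times,\div$ and comparison, with real constants allowed. At each step it reads one token in one-hot form, updates its registers, and outputs a positive next-token distribution. Its size is its number of gates and registers.

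A *probe of size $\kappa$* consists of $\kappa$ further gates and registers, which may read those of the model. It outputs $h(c,\emptyset)$ when a question ends, and the vector $(h(c,z_{<i}\xi))_\xi$ before each answer token.

Let $L_s$ be the infimum of $L$ over circuits of size at most $s$. Let $s_0=O(|\mathcal V|)$ be the size of a circuit for the uniform model.

**Theorem 11 (Loss minimization yields calibration on every task).** There is an absolute constant $C$ with the following property. Fix $\mathcal D$, $\kappa$ and $\delta>0$. For all but at most $(\kappa+C|\mathcal V|)\,N\log|\mathcal V|/\delta$ sizes $s\ge s_0$, every circuit $p$ of size at most $s$ with $L(p)\le L_s+n\delta$ satisfies
$$\mathbb E_Q\,\mathrm{smCE}(\omega)\le5\,\mathbb E_Q\,\mathrm{err}(\omega)+\sqrt{\frac{3\log(2e/\alpha)}n+\frac{6\delta}\alpha}.$$
This holds simultaneously for all collapsing functions, all probes of size $\kappa$, all $\alpha$, and all tasks $Q$ of mass $\alpha$.

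For one-token answers with $B$ the identity, the exact probe has size $O(|\mathcal V|)$, so the theorem needs no self-knowledge assumption. Błasiok et al. (2024) obtain calibration on groups computed by small networks, with an exceptional set of sizes that grows with the size of those networks. Here the groups are unrestricted. In exchange, we measure smooth calibration and pay the term $\log(2e/\alpha)/n$.

## 4 Predictions: When are LLMs calibrated on a task?

The results suggest three predictions, which we have not tested experimentally.

**Prediction 1: Enough shots calibrate rare tasks.** For a locally optimal model, a task of mass $\alpha$ is $\varepsilon$-miscalibrated at no more than $\log(1/\alpha)/(2\varepsilon^2)$ shot counts. This holds even if the model never becomes accurate on the task.

**Prediction 2: Failures of self-knowledge stay local.** A model may be unable to anticipate its chain-of-thought answers. By (5), this does not weaken the guarantee on tasks where it can anticipate its answers.

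**Prediction 3: Recognizable tasks need fewer shots.** If the first prompt gives partial information about the task, the prior can use it.

**Proposition 12.** Let $\Theta\in\{0,1\}$ be a task variable with $\Pr[\Theta=1]=\alpha>0$, and let $Q=\mathcal D_1$. Let $\sigma(x_1)\in(0,1)$ predict $\Theta$ with expected log loss $H_\sigma$. Suppose that no mixture of $p$ and a tilted model $p^\tau$, with prior $(1-\sigma(x_1),\sigma(x_1))$, lowers $L$ by more than $\gamma$. Then
$$\mathrm{Cal}(Q)\le(\gamma+H_\sigma)/\alpha.$$

One may take $n=1$ and let $x_1$ be an entire few-shot prompt. This gives a quantitative form of the multicalibration remark of Nakkiran et al., without requiring disjoint supports or exact recognition.

## 5 Lower Bounds

The rate in Corollary 8 and in (5) is optimal up to a constant. Enlarging the perturbation family cannot improve it, because the examples below are nearly optimal among all models.

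**Theorem 13 (The rate is optimal).** Let $n\ge1$, $0<\alpha\le\frac14$ and $\gamma\ge0$. There are a mixture $\mathcal D$ of two i.i.d. distributions, a task $Q$ of mass $\alpha$, a collapsing function, and a model whose loss is within $\gamma$ of the Bayes loss, such that for every $t$,
$$\mathbb E_Q[f_t-v_t]\ge\frac1{12}\min\left\{1,\sqrt{\frac{\log(1/\alpha)+\gamma/\alpha}{n}}\right\}.$$

The right side is thus a lower bound on every $\mathrm{ECE}_t(Q)$ and on $\mathbb E_Q\,\mathrm{smCE}$. With $\gamma=0$, it shows that the Bayes-optimal model need not be $\mathcal W_B$-locally-optimal on an individual task.

**Proposition 14.**

1. *The first inequality of Corollary 8 is sharp.* For all $0<\beta<\alpha<1$, there is an example with $\mathrm{Cal}(Q)=\log(1/\beta)$ and $\mathrm{Gap}_2=\mathrm{kl}(\alpha\Vert\beta)$.
2. *The original perturbations do not suffice.* For every $n$, a model can be optimal on $\mathcal D$ against all tilted models while $\mathrm{ECE}_t(Q)=\frac12$ for all $t$, on a task of mass $\frac12$.
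3. *Exceptional shot counts are unavoidable.* For every $k\ge1$ and prime $\ell$, there is a mixture of i.i.d. distributions whose Bayes-optimal model has $\mathrm{ECE}_{k+1}(Q)\ge\frac12-k^2/\ell$ on a task of mass $\frac12$.

## 6 Conclusion

Local optimality of the pretraining loss controls semantic calibration on every task, once the perturbations may use the context. The calibration error that a locally optimal model can have on $Q$ is bounded by the divergence of $Q$ from the training distribution, and this property characterizes local optimality. Optimality on each benchmark therefore need not be assumed separately.

### 6.1 Limitations

**The hypothesis.** For $n>1$, optimality against $\mathcal W_B^{\rm ctx}$ is stronger than optimality against $\mathcal W_B$ on $\mathcal D$. Theorem 6 shows that it is exactly what the conclusion requires.

**Few shots.** The mass $\alpha$ refers to whole documents, and our bounds are informative once $n\gg\log(1/\alpha)$. For five-shot evaluation on a rare task, one still needs some recognition of the task, as in Proposition 12.

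**Self-knowledge and training.** We do not prove that language models have small accurate probes. The sufficient accuracy per token in Definition 9 also scales as $1/N$. Theorem 11 concerns population loss minimizers and does not analyze gradient descent.

## A Additional Related Works

**Calibration from Loss Minimization.** The count of exceptional sizes in Theorem 11 uses the argument of Błasiok et al. (2024). Cao and Vempala (2025) show that minimizing next-token loss over recurrent networks gives indistinguishability from the training distribution over bounded windows. Kim et al. (2022) transfer multicalibration to shifted distributions whose density ratios lie in the auditing class. Our density ratios are unrestricted.

**Bayesian Prediction.** For the Bayes-optimal predictor, calibration goes back to Dawid (1982), and cumulative error bounds of order $\log(1/\alpha)$ to Solomonoff (1978). Jeon et al. (2024) express its estimation error as a mutual information. We show that the calibration consequences of these bounds hold for locally optimal models, and characterize them.

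**Betting and Mixtures.** Our main tools are classical.

- Viewing miscalibration as a profitable bet is standard (Vovk et al., 2005; Arnold et al., 2023).
- The first-order condition $\mathbb E\,e^G\le1$ behind (3) is the optimality condition for the reverse information projection (Li, 1999; Larsson et al., 2025).
- The variational calculation behind (2) is the one used in rate-distortion theory (Blahut, 1972).
- The telescoping step for probes is analogous to the performance difference lemma (Kakade and Langford, 2002).

**Recalibration Methods.** Feng et al. (2021) and Hu et al. (2026) give online recalibration algorithms. Dhar et al. (2026) train a calibrator on the successes and failures earlier in a context. These works produce a new predictor. We use a recalibrator only in the analysis, to draw conclusions about the unmodified model.

## B Extended Discussion and Remarks

**Local versus global optimality.** The gap can vanish for a very poor model. Let $B$ read the first token of the answer, and let the other $N-1$ tokens be a fixed string in the data. Suppose $p$ predicts the first token Bayes-optimally and the rest uniformly. Its excess loss is $n(N-1)\log|\mathcal V|$.

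On the other hand, $\mathbb E[f_t\mid c_t]=v_t$. In the notation of Appendix C, each factor $e^{\varphi}$ therefore has conditional mean one, so $\mathbb E_{\mathcal D}\,e^{G_\tau}=1$ for all $\tau$. Hence $\mathrm{Slope}=0$, and Theorem 6 gives $\mathrm{Gap}=0$.

**Full calibration.** Theorem 6 and the two bounds on $\mathrm{Cal}(Q)$ in Corollary 8 also hold for full $B$-calibration. Let $\tau_t$ map $\pi_{c_t}$ to a vector in $\mathbb R^K$, and tilt each answer by the entry for its class. In $\mathrm{Cal}$, use the KL divergence from the conditional law of the true class, given $\pi_{c_t}$, to $\pi_{c_t}$. Such tilts reach every class distribution with the same support, so Lemma 15 holds with the same proof. The remaining steps do not use the form of the tilt.

## C Theory

### C.1 Quick Reference

Section C.2 contains three lemmas. Theorem 6, Corollary 8 and Proposition 12 are proved in C.3, Theorems 10 and 11 in C.4, and the lower bounds in C.5.

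The *gain* of a model $q$ on a document is
$$G_q(\omega)=\sum_t\log\frac{q_{c_t}(y_t)}{p_{c_t}(y_t)},$$
so that $L(p)-L(q)=\mathbb E_{\mathcal D}G_q$. Write $G_\tau$ for the gain of $p^\tau$.

We use two standard facts. The first is the Gibbs variational formula. For a distribution $a$ on a finite set and real numbers $G_j$,
$$\log\sum_ja_je^{G_j}=\max_P\Big\{\sum_jP_jG_j-\mathrm{KL}(P\Vert a)\Big\}.\tag{7}$$
The second is Hoeffding's lemma. For $v\in[0,1]$ and $\lambda\in\mathbb R$,
$$\log(1-v+ve^\lambda)\le\lambda v+\lambda^2/8.\tag{8}$$

### C.2 Gains of Tilts and Mixtures

**Lemma 15.** For every $Q$, $\sup_\tau\mathbb E_QG_\tau=\mathrm{Cal}(Q)$.

*Proof.* We have $G_\tau=\sum_t\varphi(\tau_t(v_t);v_t,f_t)$, where
$$\varphi(\lambda;v,f)=\lambda f-\log(1-v+ve^\lambda).$$
If $v_t=1$, full support forces $f_t=1$. That position then contributes zero to both sides.

For $0<v<1$, the tilted probability of the top class is $\rho=ve^\lambda/(1-v+ve^\lambda)$, which ranges over $(0,1)$. In terms of $\rho$,
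$$\varphi=f\log\frac\rho v+(1-f)\log\frac{1-\rho}{1-v}.$$
Conditional on $v_t=v$, the mean of $\varphi$ is $\mathrm{kl}(\mu_t(v)\Vert v)-\mathrm{kl}(\mu_t(v)\Vert\rho)$. Its supremum over $\rho$ is $\mathrm{kl}(\mu_t(v)\Vert v)$. There are finitely many pairs $(t,v)$, and the values $\tau_t(v)$ can be chosen independently. ∎

**Lemma 16.** The mixture of $q^1,\dots,q^m$ with prior $a$ has gain $\log\sum_ja_j\exp(G_{q^j})$. This remains true if $a$ depends on $x_1$. If every $q^j$ is a tilted model, the mixture is a tilt of the top class at each prompt.

*Proof.* Put
$$W_t=\sum_ja_j\prod_{t'<t}\frac{q^j_{c_{t'}}(y_{t'})}{p_{c_{t'}}(y_{t'})}.$$
Then $W_1=1$ and $\tilde p_{c_t}(y_t)/p_{c_t}(y_t)=W_{t+1}/W_t$. The gain telescopes to $\log W_{n+1}$, as claimed.

The tilts of $p_c$ are exactly the full-support distributions that agree with $p_c$ conditionally on the top class and conditionally on its complement. This set is convex. ∎

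When $n=1$ the mixture weights are constants, so the mixed top-class probability is a function of $v_1$ alone. The mixture is then a tilted model, and Lemma 15 gives the identity in Remark 7.

Next define
$$\psi_a(r)=\log(1-a+ae^r),\qquad a\in[0,1].$$
This function is nondecreasing and convex in $r$, and is at least $\log(1-a)$.

**Lemma 17.** Let $G$ be a real function of the document with $\mathbb E_{\mathcal D}\,\psi_a(G)\le\gamma$ for all $a\in[0,1]$. Let $Q$ be a task of mass $\alpha$ and put $r=\mathbb E_QG$. Then
$$\mathrm{kl}_+(\alpha\Vert e^{-r})\le\gamma\qquad\text{and}\qquad r\le\log(e/\alpha)+\gamma/\alpha.$$

*Proof.* Taking $a=0$ shows $\gamma\ge0$. If $\alpha=1$, taking $a=1$ gives $r\le\gamma$, which implies both claims.

Suppose $\alpha<1$ and write $\mathcal D=\alpha Q+(1-\alpha)Q'$. Apply Jensen's inequality on $Q$, and the bound $\psi_a\ge\log(1-a)$ on $Q'$. For $a<1$ this gives
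$$\gamma\ge\alpha\,\psi_a(r)+(1-\alpha)\log(1-a).\tag{9}$$

For the first claim, let $\beta=e^{-r}$. There is nothing to prove unless $\beta<\alpha$. In that case choose $a=(\alpha-\beta)/(1-\beta)$. Then $1-a=(1-\alpha)/(1-\beta)$ and $1-a+ae^r=\alpha/\beta$, so the right side of (9) equals $\mathrm{kl}(\alpha\Vert\beta)$.

For the second claim, choose $a=\alpha$. Since $\psi_\alpha(r)\ge r+\log\alpha$ and $(1-\alpha)\log(1-\alpha)\ge-\alpha$, we get $\gamma\ge\alpha(r+\log\alpha-1)$. ∎

### C.3 Proof of Theorem 6 and Its Consequences

*Proof of Theorem 6.* Fix schedules $\tau^1,\dots,\tau^m$ and a prior $a$. Apply Lemma 16, and then (7) separately to each document. The loss improvement of the mixture is
$$\max_{P(\cdot\mid\omega)}\ \mathbb E_{\omega\sim\mathcal D}\Big[\sum_jP(j\mid\omega)\,G_{\tau^j}(\omega)-\mathrm{KL}\big(P(\cdot\mid\omega)\Vert a\big)\Big].$$
A choice of $P(\cdot\mid\omega)$ is the same as a task variable $\Theta$ with values in $[m]$. Let $P_\Theta$ be its marginal law. Then
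$$\mathbb E_\omega\,\mathrm{KL}\big(P(\cdot\mid\omega)\Vert a\big)=I(\Theta;\omega)+\mathrm{KL}(P_\Theta\Vert a).$$
It follows that
$$\mathrm{Gap}=\sup_{m,\Theta,a,\tau^1,\dots,\tau^m}\Big\{\sum_jP_\Theta(j)\,\mathbb E_{\mathcal D_j}G_{\tau^j}-I(\Theta;\omega)-\mathrm{KL}(P_\Theta\Vert a)\Big\}.$$
For fixed $\Theta$, the best prior is $a=P_\Theta$. Each schedule can be optimized separately using Lemma 15. This proves (2).

By Lemma 16, $L(p)-L(p^{\tau,a})=\mathbb E_{\mathcal D}\,\psi_a(G_\tau)$. Its derivative at $a=0$ is $\mathbb E_{\mathcal D}\,e^{G_\tau}-1$. Apply (7) on the set of documents, and then Lemma 15:
$$\log(1+\mathrm{Slope})=\sup_\tau\sup_Q\big\{\mathbb E_QG_\tau-\mathrm{KL}(Q\Vert\mathcal D)\big\}=\sup_Q\big\{\mathrm{Cal}(Q)-\mathrm{KL}(Q\Vert\mathcal D)\big\}.$$
This proves (3).

For the equivalence, note that $0\le\mathrm{Gap}_2\le\mathrm{Gap}$, so statement 2 implies statement 3. If $\mathrm{Gap}_2=0$, then $\mathrm{Slope}\le0$, and (3) gives statement 1. If statement 1 holds, then
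$$\mathbb E\,\mathrm{Cal}(\mathcal D_\Theta)\le\mathbb E\,\mathrm{KL}(\mathcal D_\Theta\Vert\mathcal D)=I(\Theta;\omega)$$
for every $\Theta$, and (2) gives statement 2. ∎

*Proof of Corollary 8.* By Lemma 16, each $G_\tau$ satisfies the hypothesis of Lemma 17. Take the supremum over $\tau$, using Lemma 15 and the continuity of $r\mapsto\mathrm{kl}_+(\alpha\Vert e^{-r})$. This gives the two bounds on $\mathrm{Cal}(Q)$. The statements about $\mathrm{ECE}_t$ follow from (1) and Cauchy–Schwarz. ∎

*Proof of Proposition 12.* For either value of $\Theta$,
$$\log(1-\sigma+\sigma e^{G_\tau})\ge\Theta\,(G_\tau+\log\sigma)+(1-\Theta)\log(1-\sigma).$$
Taking expectations and using Lemma 16 gives $\gamma\ge\alpha\,\mathbb E_QG_\tau-H_\sigma$. Now apply Lemma 15. ∎

### C.4 Proofs of Theorems 10 and 11

*Proof of Theorem 10.*

**Step 1: the gain on one answer.** Fix $|\lambda|\le1$, and let $F(x)=\log(1+(e^\lambda-1)x)$. On $[0,1]$ we have $|F'|\le e^{|\lambda|}-1\le2|\lambda|$.

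If $h_{t,0}<u$, the gain of $q^{\lambda,u}$ at position $t$ is zero. Otherwise, by (4), it equals
$$\sum_{i=1}^N\big[F(h_{t,i})-F(\bar h_{t,i})\big]=F(h_{t,N})-F(h_{t,0})-\sum_{i=1}^N\big[F(\bar h_{t,i})-F(h_{t,i-1})\big].$$
By the Lipschitz bound, this is at least $F(f_t)-F(v_t)-2|\lambda|\,\mathrm{err}_t$. Since $F(f_t)=\lambda f_t$, inequality (8) bounds it below by
$$\lambda(f_t-v_t)-\lambda^2/8-2|\lambda|\,\mathrm{err}_t.$$

**Step 2: the gain on one document.** Fix $\eta\in[0,1]$ and define
$$S(u)=\sum_t(f_t-v_t)\,\mathbb 1\{h_{t,0}\ge u\},\qquad \Gamma_u=\log\Big(\tfrac12\exp(G_{q^{\eta,u}})+\tfrac12\exp(G_{q^{-\eta,u}})\Big).$$
Sum Step 1 over $t$, and keep the term whose sign matches that of $S(u)$. This gives
$$\Gamma_u\ge\eta|S(u)|-n\eta^2/8-2\eta n\,\mathrm{err}(\omega)-\log2.\tag{10}$$

**Step 3: averaging over the threshold.** Let $\nu$ put mass $\frac12$ at $0$ and spread mass $\frac12$ uniformly over $[0,1]$. A 1-Lipschitz function $\tau:[0,1]\to[-1,1]$ can be written as
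$$\tau(x)=\tau(0)+\int_0^1\tau'(u)\,\mathbb 1\{x\ge u\}\,du,\qquad|\tau'|\le1.$$
Therefore
$$\sum_t\tau(h_{t,0})(f_t-v_t)\le|S(0)|+\int_0^1|S(u)|\,du=2\int|S|\,d\nu.$$
Replacing $\tau(h_{t,0})$ by $\tau(v_t)$ changes the left side by at most $n\,\mathrm{err}(\omega)$. Hence
$$\int|S|\,d\nu\ge\frac n2\big(\mathrm{smCE}(\omega)-\mathrm{err}(\omega)\big).$$
Put $Z=\mathrm{smCE}-5\,\mathrm{err}$ and $\Gamma=\int\Gamma_u\,d\nu(u)$. Averaging (10) gives, for every document,
$$\Gamma\ge\eta nZ/2-n\eta^2/8-\log2.\tag{11}$$

**Step 4: applying optimality.** By Lemma 16, the gain of $p^{a,u,\eta}$ is $\psi_a(\Gamma_u)$. Convexity of $\psi_a$ gives
$$\mathbb E_{\mathcal D}\,\psi_a(\Gamma)\le\int\mathbb E_{\mathcal D}\,\psi_a(\Gamma_u)\,d\nu(u)\le\gamma_h.$$
So Lemma 17 applies to $\Gamma$, for every $\eta\in[0,1]$.

Let $\zeta=\mathbb E_QZ$, which is at most $1$. If $\zeta\le0$, then (5) is immediate. Otherwise take $\eta=\zeta$. Then (11) gives $\mathbb E_Q\Gamma\ge3n\zeta^2/8-\log2$, and Lemma 17 yields
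$$\tfrac38\,n\zeta^2\le\log(2e/\alpha)+\gamma_h/\alpha.\tag{12}$$
This implies (5).

For (6), let $\alpha=\Pr_{\mathcal D}[Z\ge\varepsilon]$, which we may assume is positive. Let $Q$ be $\mathcal D$ conditioned on this event, so that $\zeta\ge\varepsilon$. One of the two terms on the right of (12) is at least $3n\varepsilon^2/16$. Hence
$$\alpha\le2e\cdot e^{-3n\varepsilon^2/16}\qquad\text{or}\qquad\alpha\le\frac{16\gamma_h}{3n\varepsilon^2}.$$
Either bound implies (6). ∎

*Proof of Theorem 11.* We first show that if $p$ has size at most $s$ and the probe has size $\kappa$, then $p^{a,u,\eta}$ has size at most $s+d$, where $d=\kappa+C|\mathcal V|$.

Run the model and the probe unchanged, and add the following components.

- A position counter, which determines whether the next token belongs to an answer.
- A bit storing $\mathbb 1\{h(c,\emptyset)\ge u\}$ for the current question.
- Gates computing the two distributions (4), with $b_c$ set to zero outside answers.
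- Three weight registers, initialized to $(1-a,\frac a2,\frac a2)$.

At each step, output the weighted average of the three next-token distributions, and store those distributions. On reading the next token, multiply each weight by the probability its component gave that token, and renormalize. These operations use $O(|\mathcal V|)$ gates and registers.

The weights do not change during questions. Over an answer, the product of the output probabilities telescopes to $\sum_ja_{j,t}\,q^j_{c_t}(y_t)$. The circuit therefore computes $p^{a,u,\eta}$.

The sequence $L_s$ is nonincreasing and nonnegative, and $L_{s_0}\le nN\log|\mathcal V|$. Hence
$$\sum_{s\ge s_0}(L_s-L_{s+d})\le d\,nN\log|\mathcal V|.$$
So at most $dN\log|\mathcal V|/\delta$ sizes have $L_s-L_{s+d}>n\delta$. For any other size, and any $p$ as in the statement, every probe of size $\kappa$ satisfies
$$\gamma_h\le L(p)-L_{s+d}\le2n\delta.$$
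Substitute this into (5). The exceptional sizes do not depend on $B$, $h$ or $Q$. ∎

### C.5 Proofs of the Lower Bounds

Throughout, $N=1$ and $B$ is the identity.

*Proof of Theorem 13.* Take $\mathcal V=\{1,2,3\}$ and a fixed question. Under $Q_\varepsilon$, answers are i.i.d. with law
$$\big(\tfrac12+\varepsilon,\ \tfrac14-\tfrac\varepsilon2,\ \tfrac14-\tfrac\varepsilon2\big).$$
For $0\le\varepsilon\le\frac14$, let $\mathcal D=\alpha Q_\varepsilon+(1-\alpha)Q_0$ and $Q=Q_\varepsilon$. The $\chi^2$-divergence of one answer under $Q_\varepsilon$ from one under $Q_0$ is $4\varepsilon^2$. Put $X=\log(1/\alpha)/n$ and $Y=\gamma/(\alpha n)$.

**Case $Y>X$.** Let $\varepsilon=\min\{\frac14,\frac12\sqrt Y\}$, and let $p$ always predict $(\frac12,\frac14,\frac14)$. By convexity of KL and the inequality $\mathrm{KL}\le\chi^2$, its excess loss is
$$\mathrm{KL}(\mathcal D\Vert Q_0)\le\alpha\,\mathrm{KL}(Q_\varepsilon\Vert Q_0)\le4\alpha n\varepsilon^2\le\gamma.$$
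For every $t$,
$$\mathbb E_Q[f_t-v_t]=\varepsilon\ge\min\big\{\tfrac14,\sqrt{(X+Y)/8}\big\},$$
which is stronger than required.

**Case $X\ge Y$.** Let $\varepsilon=\min\{\frac14,\sqrt{X/8}\}$, and let $p$ be Bayes-optimal. Its top class is always $1$, and $v_t=\frac12+\varepsilon w_t$, where $w_t$ is the posterior probability of $Q_\varepsilon$.

Let $\Lambda_t$ be the likelihood ratio of the first $t-1$ answers under $Q_\varepsilon$ against $Q_0$. Then $w_t\le\frac\alpha{1-\alpha}\Lambda_t$, and
$$\mathbb E_Q\Lambda_t=(1+4\varepsilon^2)^{t-1}\le e^{4n\varepsilon^2}\le\alpha^{-1/2}.$$
Since $\alpha\le\frac14$, we get $\mathbb E_Qw_t\le\sqrt\alpha/(1-\alpha)\le\frac23$. Thus
$$\mathbb E_Q[f_t-v_t]=\varepsilon(1-\mathbb E_Qw_t)\ge\varepsilon/3\ge\tfrac1{12}\min\{1,\sqrt{X+Y}\}.\qquad∎$$

*Proof of Proposition 14.*

(1) Take $n=1$. Let $p$ put mass $\beta$ on token $1$, and spread the rest evenly over enough tokens that each gets less than $\beta$. Under $Q$ the answer is $1$, and under $Q'$ it is $2$. Let $\mathcal D=\alpha Q+(1-\alpha)Q'$. Then $\mathrm{Cal}(Q)=\log(1/\beta)$. By Remark 7, $\mathrm{Gap}_2=\mathrm{Cal}(\mathcal D)=\mathrm{kl}(\alpha\Vert\beta)$.

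(2) Let $p$ always predict $(\frac12,\frac14,\frac14)$. Under $Q$ every answer is $1$, and under $Q'$ every answer is $2$. For $\mathcal D=\frac12Q+\frac12Q'$ we have $\mathrm{Cal}(\mathcal D)=0$, so by Lemma 15 no tilted model improves the loss. Yet $\mathrm{ECE}_t(Q)=\frac12$ for every $t$.

(3) Let $\mathcal V=\mathbb F_\ell$ and $n=k+1$, with questions i.i.d. uniform in $\mathbb F_\ell$. With probability $\frac12$, the answers are i.i.d. uniform and independent of the questions; this is the task $Q$. Otherwise, draw a uniformly random polynomial $P$ of degree less than $k$, and set $y_t=P(x_t)$.

Suppose the $k+1$ questions are distinct. Then the first $k$ answers are uniform in both cases, so the posterior probability of $Q$ remains $\frac12$. These answers also determine $P$. The Bayes-optimal confidence is therefore $v_{k+1}=\frac12+\frac1{2\ell}$.

For every prompt we have $v_{k+1}\ge1/\ell$, while under $Q$ the prediction is correct with probability exactly $1/\ell$. The questions are distinct with probability at least $1-k(k+1)/(2\ell)$. Hence
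$$\mathrm{ECE}_{k+1}(Q)\ge\mathbb E_Q[v_{k+1}-f_{k+1}]\ge\Big(1-\frac{k(k+1)}{2\ell}\Big)\Big(\frac12-\frac1{2\ell}\Big)\ge\frac12-\frac{k^2}\ell.\qquad∎$$
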